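# Inference after PLS: the logarithmic price of selecting the directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial least squares (PLS) regresses a response on $n$ directions built from that same response. Inference is developed here for the projection of the true mean on those directions, without splitting or perturbing the data. The errors are Gaussian with known variance, and the design is fixed, with $m>n$ distinct positive eigenvalues. For each fixed $n$, a bias correction estimates the effect of the $n$-th component with mean squared error at most $C\sigma^2\log(n+1)$, where $C$ does not depend on the design, its dimension or the signal. The same bound holds for any single coefficient or prediction, relative to a computable enlargement of its classical standard error. In the worst case over designs and signals, the logarithm cannot be removed. Explicit intervals, valid simultaneously for all $n$, are also given. They are finite when an observable condition holds.

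## 1. Introduction

Once its directions have been computed, PLS is an ordinary regression on $n$ variables. The usual confidence intervals do not apply to that regression, because its regressors depend on the response. With pure noise and a well-conditioned design of rank $m$, the first component already appears to lie about $\sqrt m$ standard errors from zero.

The available theory covers special regimes. Denham [5] and Phatak, Reilly and Penlidis [14] linearise the estimator, and Basa et al. [1] obtain a high-dimensional limit law for one component. Krämer and Sugiyama [10] measure the effect of selection by the degrees of freedom (DoF). Foschi [7] describes the geometry of the PLS shrinkage factors as a step towards inference. He shows that the Jacobian of the fit can be enormous, and the DoF negative, on ordinary designs. Thus smoothness of the fit cannot be taken for granted.

Among recent contributions, Lenartowicz and Plisiecki [12] test PLS components. Their per-component guarantee concerns components fitted to a training subsample. Hucker and Reiß [9] bound the prediction error of PLS, and Lu, Goodhill and Hu [13] refit its directions to approach the best risk they allow. Such bounds concern the whole fitted vector rather than a single effect.

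General post-selection methods do not settle the question either. Simultaneous protection against all possible selections [3] costs a factor of order $\sqrt m$, since the first PLS score can point anywhere. Conditioning on the selection [11] leaves almost no randomness, since that score determines the relevant part of the response up to scale. Splitting and randomisation [16] give inference for directions other than the ones that PLS reports.

This paper determines the worst-case price of inference on the reported directions. For Gaussian errors of known variance, fixed $n$ and a confidence level of 95%, it is a factor of order $\sqrt{\log(n+1)}$ in the length of an interval. For component effects the factor multiplies the classical standard error. For coefficients and predictions it multiplies an enlarged one. The rest of the selection effect is a shift that can be estimated from the data.

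The starting point is Foschi's observation that the shrinkages are linear fractional functions of each squared observation [7, Corollary 3.4]. It is combined with a bound on the derivatives of the PLS scores with respect to the *logarithms* of the observations, which holds for every design. The correction is a smoothed version of Stein's divergence [17]. Its analysis borrows from the Efron–Stein inequality [6] and the second-order Stein formula [2]. Smoothing at a frequency of order $\sqrt{\log n}$ comes from empirical Bayes estimation [18], and the explicit intervals use a Gaussian change of variables in the manner of Ramer [15].

Section 2 defines the targets and states the results. Section 3 contains the proofs. Section 4 gives examples and returns to the DoF.

## 2. Inference for PLS regressions

Let $\tilde y\sim N(X\beta,\sigma^2I)$ with $\sigma$ known. The fixed matrix $X$ has $N$ rows, rank $m$ and singular value decomposition $X=U\Lambda^{1/2}V^T$, with $\lambda_1>\dots>\lambda_m>0$. On the principal axes,
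$$y=U^T\tilde y=\mu+\varepsilon,\qquad \mu=\Lambda^{1/2}V^T\beta,\qquad \varepsilon\sim N(0,\sigma^2I_m).$$
Almost surely $y$ has no zero element, and this is assumed throughout.

Fix $1\le n<m$. Let $W=(\lambda_i^k)_{i\le m,\,1\le k\le n}$, with rows $w_i^T$. Any $n$ of these rows are linearly independent. Put
$$Y=\operatorname{diag}(y),\qquad G=W^TY^2W,\qquad P=YWG^{-1}W^TY,\qquad h_i=P_{ii}.$$
Then $P$ is the orthogonal projection on the span of $\Lambda y,\dots,\Lambda^ny$, and $\sum_ih_i=n$. It is written $P_n$ when $n$ varies, with $P_0=0$. The PLS estimator [8] and its target are
$$\hat\beta_n=V\Lambda^{-1/2}Py,\qquad \beta_n=V\Lambda^{-1/2}P\mu .$$
As in [3], the target depends on the selection. It is the coefficient vector that best reproduces $X\beta$ using the selected directions, and in general it differs from $\beta$.

The normalised scores $t_1,t_2,\dots$ are obtained by Gram–Schmidt orthonormalisation of $\Lambda y,\Lambda^2y,\dots$. The *effect* of the $k$-th component is $\gamma_k=t_k^T\mu$, and its usual estimate is $\hat\gamma_k=t_k^Ty$.

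These targets can be treated together. For fixed $a\in\mathbb R^n$ and $c\in\mathbb R^m$, not both zero, define
$$f=YWG^{-1}(a+W^TYc),\qquad \theta=f^T\mu,\qquad \hat\theta=f^Ty,\qquad v^2=\|f\|^2+\sum_ih_ic_i^2>0 .$$

- **Component effects.** If $a=e_n$ and $c=0$, then $f/v=t_n$ and $\theta/v=\gamma_n$.
- **Coefficients and predictions.** If $a=0$ and $c=\Lambda^{-1/2}V^Tx_0$, then $f=Pc$ and $\theta=x_0^T\beta_n$.

Had the directions been fixed in advance, the standard error of $\hat\theta$ would be $\sigma\|f\|$. The scale $\sigma v$ equals it for component effects. For a coefficient along a principal axis, $v=\sqrt2\|f\|$. When $x_0$ runs over the rows of $X$, the average of $v^2$ is $2n/N$, twice the classical value.

### 2.1. Main results

The correction is built from the dependence of $f$ and $v$ on a single observation. Let $G_i=G-y_i^2w_iw_i^T$ and
$$g_i=w_i^TG_i^{-1}w_i,\qquad A_i=w_i^TG_i^{-1}\Big(a+\sum_{j\ne i}c_jy_jw_j\Big).$$
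Neither quantity depends on $y_i$.

**Lemma 2.1.** *As functions of $x=y_i$, with $u_i=x/(1+g_ix^2)$,*
$$h_i=\frac{g_ix^2}{1+g_ix^2},\qquad f_i=A_iu_i+c_ih_i,\qquad v^2=\bar v_i^{\,2}+2c_iA_iu_i,\qquad \bar v_i^{\,2}=\frac{b_{i0}+b_{i1}x^2}{1+g_ix^2}.$$
*Here $\bar v_i^{\,2}$ is the even part of $v^2$, and $b_{i0},b_{i1}\ge0$ are free of $x$ and not both zero.*

*Proof.* The Sherman–Morrison formula gives $w_i^TG^{-1}=w_i^TG_i^{-1}/(1+g_ix^2)$, and hence the first two identities. It also gives
$$\|f\|^2=\|f\|^2\big|_{x=0}+\frac{2c_iA_ix+(c_i^2g_i-A_i^2)x^2}{1+g_ix^2},$$
and shows that each $(1+g_ix^2)h_j$ is an even polynomial of degree at most two. The signs of $b_{i0}$ and $b_{i1}$ follow because $\bar v_i^{\,2}>0$ for $x\ne0$. ∎

Fix once and for all a real, even Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$. Write $K_b(x)=bK(bx)$.

**Definition 2.2.** Let $B=2\sqrt{\log(n+1)}$ and
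$$F_i(x)=\frac{f_i}{\bar v_i}=\frac{A_ix+c_ig_ix^2}{\sqrt{(1+g_ix^2)(b_{i0}+b_{i1}x^2)}} .$$
The corrected estimator is
$$\tilde\theta=\hat\theta-\sigma^2v\sum_{i=1}^m\big(K_{B/\sigma}*F_i\big)'(y_i).$$

It requires only $m$ one-dimensional integrals of explicit functions.

**Theorem 2.3.** *There is a constant $C$, depending only on $K$, such that for all $n<m$, all designs as above, all $\mu$ and all $(a,c)\neq0$,*
$$\mathrm E\,\frac{(\tilde\theta-\theta)^2}{v^2}\le C\sigma^2\log(n+1).$$
*Hence the interval $\tilde\theta\pm\sigma v\sqrt{C\log(n+1)/\alpha}$ contains $\theta$ with probability at least $1-\alpha$.*

In particular, $\gamma_n$ is estimated with mean squared error at most $C\sigma^2\log(n+1)$. No bound is imposed on the dimension, the condition number, the eigenvalue gaps or the signal. The rate is optimal.

**Theorem 2.4.** *There is an absolute constant $c_*>0$ with the following property. For all $1\le n<m$ there is a design such that, both for the component target $(a,c)=(e_n,0)$ and for the coefficient target $(a,c)=(0,e_m)$:*

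**a)** *every estimator $\theta^\circ$ satisfies $\sup_\mu \mathrm E[(\theta^\circ-\theta)^2/v^2]\ge c_*\sigma^2\log(n+1)$;*

**b)** *every interval that covers $\theta$ with probability at least $0.95$ for all $\mu$ has, for some $\mu$, length at least $c_*\sigma v\sqrt{\log(n+1)}$ with probability at least $1/2$.*

The constant in Theorem 2.3 is not evaluated, and $n$ must be fixed in advance. The next result removes both restrictions, at the cost of an observable condition. Let
$$p_k=Y^{-1}t_k,\qquad d_k=\sum_ip_{k,i}\,(I-P_k-P_{k-1})_{ii},\qquad \check\gamma_k=\hat\gamma_k-\sigma^2d_k .$$

**Theorem 2.5.** *For all $k<m$, all $\mu$ and all $s>0$,*
$$\mathrm P\Big(\sigma s\|p_k\|_\infty\le\tfrac12\ \text{ and }\ |\check\gamma_k-\gamma_k|>\sigma s\big(1+\sigma^2\|p_k\|^2\big)\Big)\le2e^{-s^2/2}.$$

**Corollary 2.6.** *Let $s_k^2=2\log(2k(k+1)/\alpha)$. Set $r_k=\sigma s_k(1+\sigma^2\|p_k\|^2)$ if $\sigma s_k\|p_k\|_\infty\le1/2$, and $r_k=\infty$ otherwise. With probability at least $1-\alpha$, simultaneously for all $n<m$ and all $c$,*
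$$|\check\gamma_n-\gamma_n|\le r_n,\qquad \Big|c^TP_n\mu-\sum_{k\le n}(c^Tt_k)\check\gamma_k\Big|\le\sum_{k\le n}|c^Tt_k|\,r_k .$$

*Proof.* Sum the bounds of Theorem 2.5 over $k$, and use $P_n=\sum_{k\le n}t_kt_k^T$. ∎

These intervals remain valid when $n$ is chosen by cross-validation or any other rule. Section 4.2 gives conditions under which they are short.

## 3. The geometry of the PLS scores

By rescaling, assume $\sigma=1$. The letter $C$ denotes constants that depend at most on $K$. The standard normal density is $\phi$, and $\mathrm E_i$ denotes integration over $y_i$ alone.

### 3.1. Derivatives on the logarithmic scale

Let $y^{(j)}$ be $y$ with the sign of $y_j$ changed, and put
$$\partial_jF=y_j\frac{\partial F}{\partial y_j},\qquad \delta_jF(y)=F(y^{(j)})-F(y).$$
The vector $\nabla F$ collects all the $\partial_jF$ and $\delta_jF$. The vector $\nabla_iF$ collects those with $j\ne i$.

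Call a positive function $R$ *slow* if $\|\nabla R\|\le CR$ at every $y$ without zero elements. Then $R(y^{(j)})$ and $R(y)$ are within a constant factor of each other. Consequently the sum and the product of two slow functions are slow, as is any fixed power of one. The product rule gives
$$\|\nabla_i(RF)\|\le CR\,\big(|F|+\|\nabla_iF\|\big).\tag{1}$$

Define
$$M_i^2=\frac1{v^2}\Big(f_i^2+\sum_jP_{ij}^2(f_j^2+c_j^2)\Big),\qquad q_i=|A_i|+\|\nabla_iA_i\| .$$
Note that $q_i$ does not depend on $y_i$.

**Lemma 3.1.** *The functions $g_i$, $h_i$, $|u_i|$, $v$ and $\bar v_i$ are slow, and $v/\sqrt2\le\bar v_i\le Cv$. Moreover,*
$$\sum_iM_i^2\le2,\qquad M_i^2\le2h_i,\qquad q_i|u_i|+|c_i|h_i\le CvM_i .\tag{2}$$

*Proof.* Since $P$ is an orthogonal projection and $Pf=f$,
$$\sum_iP_{ij}^2=h_j,\qquad P_{ij}^2\le h_ih_j,\qquad f_i^2\le h_i\|f\|^2 .\tag{3}$$
The first two inequalities in (2) follow.

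Sign changes do not affect $g_i$. For $j\ne i$, $\partial_jg_i=-2y_j^2(w_j^TG_i^{-1}w_i)^2$, and these terms sum to $-2g_i$. So $g_i$ is slow. Since $|y_i|$ is slow, so are $h_i$ and $|u_i|$.

Differentiation gives
$$\partial_jf=f_j(I-2P)e_j+c_jPe_j,\qquad \partial_jh_i=2h_j\mathbf 1_{i=j}-2P_{ij}^2,\tag{4}$$
and therefore
$$\partial_jv^2=-2f_j^2+2c_jf_j+2h_jc_j^2-2\sum_iP_{ij}^2c_i^2 .\tag{5}$$
Changing the sign of $y_j$ leaves $G$ and every $h_i$ unchanged. It replaces $f$ by the vector $f-2c_jPe_j$ with its $j$-th element negated. Hence
$$\delta_jf_i=-2c_jP_{ij}\quad(i\ne j),\qquad \delta_jv^2=-4c_jf_j+4h_jc_j^2 .\tag{6}$$
By (3), $\sum_jc_j^2f_j^2\le v^4$. Each of the other terms in $\partial_jv^2$ and $\delta_jv^2$ has absolute sum over $j$ at most $4v^2$. Thus $v^2$ is slow. So is $\bar v_i^{\,2}=(v^2(y)+v^2(y^{(i)}))/2$, and the comparison with $v$ follows.

Finally, (4) and (6) give $|f_i|+\|\nabla_if_i\|+|c_i|h_i\le CvM_i$. Apply (1) to
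$$\operatorname{sign}(y_i)\,A_i=(f_i-c_ih_i)/|u_i|$$
to obtain the last inequality in (2). ∎

### 3.2. A variance inequality

The following inequality is uniform in $\mu$ and involves only the derivatives just bounded.

**Lemma 3.2.** *Let $Z_1,\dots,Z_m$ be square integrable, with $Z_i$ continuously differentiable in each $y_j\ne0$, $j\ne i$. Then*
$$\mathrm E\Big(\sum_i(Z_i-\mathrm E_iZ_i)\Big)^2\le C\sum_i\mathrm E\big(Z_i^2+\|\nabla_iZ_i\|^2\big).$$

*Proof.* The operators $D_i=I-\mathrm E_i$ are commuting orthogonal projections of $L^2$. For $i\ne j$,
$$\mathrm E[D_iZ_i\,D_jZ_j]=\mathrm E[D_jZ_i\,D_iZ_j]\le\tfrac12\mathrm E(D_jZ_i)^2+\tfrac12\mathrm E(D_iZ_j)^2 .$$
The left side of the lemma is therefore at most $\sum_i\mathrm EZ_i^2+\sum_{i\ne j}\mathrm E(D_jZ_i)^2$. It remains to show that, for a scalar $x\sim N(\mu,1)$ and square integrable $F$,
$$\operatorname{Var}F(x)\le C\,\mathrm E\big[x^2F'(x)^2+(F(-x)-F(x))^2\big].\tag{7}$$

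Assume $\mu\ge0$, write $\phi_\mu=\phi(\cdot-\mu)$, and let $H=F-F(\mu+1)$. Since $\phi_\mu(-x)\le\phi_\mu(x)$ for $x>0$,
$$\operatorname{Var}F\le2\,\mathrm E(F(-x)-F(x))^2+4\int_0^\infty H^2\phi_\mu .$$
Set $\kappa(x)=\int_0^x\phi_\mu$ for $0<x\le\mu+1$, and $\kappa(x)=\int_x^\infty\phi_\mu$ for $x>\mu+1$. Then $\kappa(x)\le\sqrt e\,x\phi_\mu(x)$. In the first range this holds because $\phi_\mu(t)\le\sqrt e\,\phi_\mu(x)$ for $t\le x$. In the second, Mills' ratio is at most one and $x\ge1$.

Write $H^2$ as the integral of $2HH'$ starting from $\mu+1$. Fubini's theorem gives
$$\int_0^\infty H^2\phi_\mu\le2\int_0^\infty|HF'|\,\kappa\le2\sqrt e\int_0^\infty|H|\,|xF'|\,\phi_\mu .$$
The Cauchy–Schwarz inequality now yields (7). ∎

### 3.3. The smoothed divergence

Write $TF=(K_B*F)'$, and note that $B\ge1$. The function $F_i$ may behave like $1/x$ down to an arbitrarily small scale. The next lemma shows that this is harmless when the singular part is odd.

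**Lemma 3.3.** *Let $F$ be a vector-valued function on $\mathbb R\setminus\{0\}$ with $\|F(x)\|\le\Gamma(|x|)$, where $\Gamma(x)/x^2$ is nonincreasing. Suppose that either $\Gamma$ is nondecreasing, or $F$ is odd and $x\Gamma(x)$ is nondecreasing. Then, for $x\sim N(\mu,1)$ and every $\mu$,*
$$\mathrm E\|TF(x)\|^2\le CB^2\,\mathrm E\,\Gamma(|x|)^2 .$$

*Proof.* In both cases $x\Gamma(x)$ is nondecreasing. The first step is the pointwise bound
$$\|TF(x)\|\le CB\,\Gamma(r),\qquad r=\max(|x|,1/B).\tag{8}$$
By scaling it suffices to take $B=1$, so that $TF(x)=\int K'(x-t)F(t)\,dt$.

On $|t|\ge r/2$, the assumptions give $\Gamma(|t|)\le2\Gamma(r)(1+|x-t|)^2$. This range contributes at most $C\Gamma(r)$. If $\Gamma$ is nondecreasing, the same is true of $|t|<r/2$. If $F$ is odd, the latter range contributes at most
$$\int_0^{r/2}|K'(x-t)-K'(x+t)|\,\frac{r\Gamma(r)}t\,dt\le r^2\,\Gamma(r)\sup_{|t|\le r/2}|K''(x-t)|\le C\Gamma(r).$$
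This proves (8).

The density of $|x|$ at $t$ is proportional to $e^{-t^2/2}\cosh(\mu t)$. Hence
$$\mathrm P(|x|<1/B)\le e^{3/2}\,\mathrm P(1/B\le|x|<2/B).$$
On the second event, $\Gamma(1/B)\le2\Gamma(|x|)$. So $\mathrm E\,\Gamma(r)^2\le C\,\mathrm E\,\Gamma(|x|)^2$. ∎

*Proof of Theorem 2.3.* Let $Z_i=\varepsilon_iF_i(y_i)-TF_i(y_i)$. Then
$$\frac{\tilde\theta-\theta}v=\sum_i\varepsilon_i\Big(\frac{f_i}v-\frac{f_i}{\bar v_i}\Big)+\sum_i(Z_i-\mathrm E_iZ_i)+\sum_i\mathrm E_iZ_i .\tag{9}$$
Each sum will be shown to have second moment at most $CB^2$.

*A preliminary bound.* Put $\nu_i=1+\mu_i^2$. For every $g\in[0,\infty]$,
$$y_i^2\le\nu_i(1+\varepsilon_i^2),\qquad \min(1,g\nu_i)\le C\,\mathrm E_i\frac{gy_i^2}{1+gy_i^2}.\tag{10}$$
The first inequality is Cauchy–Schwarz. The second holds because $\mathrm P(y_i^2\ge\nu_i/2)\ge1/12$, by the Paley–Zygmund inequality. Together with Lemma 2.1 they imply $h_i\le C(1+\varepsilon_i^2)\mathrm E_ih_i$. Splitting at $|\varepsilon_i|=B$ and using (2),
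$$\mathrm E\sum_i\varepsilon_i^2M_i^2\le2B^2+2\sum_i\mathrm E\big[\varepsilon_i^2h_i\mathbf 1_{|\varepsilon_i|>B}\big]\le2B^2+Cne^{-B^2/4}\le CB^2 .\tag{11}$$

*The first sum.* By Lemma 2.1, Lemma 3.1 and (3),
$$\Big|\frac{f_i}v-\frac{f_i}{\bar v_i}\Big|\le C\,\frac{|f_i|\,|c_iA_iu_i|}{v^3}\le CM_i\,\frac{\sqrt{h_i}\,|c_i|}v .$$
Since $\sum_ih_ic_i^2\le v^2$, the square of the first sum is at most $C\sum_i\varepsilon_i^2M_i^2$. Now apply (11).

*The second sum.* Split $F_i$ into its odd part $F_i^o=A_iu_i/\bar v_i$ and its even part $F_i^e=c_ih_i/\bar v_i$. The vector $(F_i^o,\nabla_iF_i^o)$ is also odd in $x=y_i$. By (1), its norm and that of $(F_i^e,\nabla_iF_i^e)$ are bounded by constant multiples of
$$\Gamma_i^o=\frac{q_i|x|}{\sqrt{(1+g_ix^2)(b_{i0}+b_{i1}x^2)}},\qquad \Gamma_i^e=\frac{|c_i|g_ix^2}{\sqrt{(1+g_ix^2)(b_{i0}+b_{i1}x^2)}},$$
respectively. These envelopes satisfy the monotonicity conditions of Lemma 3.3. By (2), both are at most $CM_i$ at every $x$. In particular they are bounded, so $T$ commutes with $\nabla_i$. Lemma 3.3 gives
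$$\mathrm E_i\big(Z_i^2+\|\nabla_iZ_i\|^2\big)\le C\,\mathrm E_i\big[(\varepsilon_i^2+B^2)M_i^2\big].$$
Lemma 3.2, (2) and (11) then bound the second moment of the second sum by $CB^2$.

*The third sum.* Let $\zeta(t)=t\phi(t)$ and $\Delta=\zeta-K_B*\zeta$. Gaussian integration by parts, applied to $K_B*F_i$, gives
$$\mathrm E_iZ_i=\int F_i(\mu_i+t)\,\Delta(t)\,dt .$$
The Fourier transform of $\Delta$ vanishes on $[-B,B]$, so $\Delta$ integrates every polynomial to zero. That transform and its first four derivatives have $L^1$ norm at most $Ce^{-B^2/4}$. Hence
$$\int(1+t^2)|\Delta(t)|\,dt\le Ce^{-B^2/4}=\frac C{n+1}.$$
Since $|F_i|\le\sqrt2$, it follows that $|\mathrm E_iZ_i|\le C/(n+1)$.

A finer bound is needed in order to sum over $m$ coordinates. Let $g_i'=b_{i1}/b_{i0}\in[0,\infty]$. If $b_{i0}>0$, the function
$$Q_i(x)=F_i(x)\sqrt{(1+g_ix^2)(1+g_i'x^2)}$$
is a polynomial, and $|F_i-Q_i|\le(g_i+g_i')x^2$. Subtract $Q_i$ inside the integral and use (10). In all cases,
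$$|\mathrm E_iZ_i|\le\frac C{n+1}\min\big(1,(g_i+g_i')\nu_i\big)\le\frac C{n+1}\,\mathrm E_i(h_i+h_i'),\qquad h_i'=\frac{b_{i1}y_i^2}{b_{i0}+b_{i1}y_i^2}.$$

By Lemma 2.1, $\partial_i\log\bar v_i^{\,2}=2(h_i'-h_i)$. The derivative $\partial_i\bar v_i^{\,2}$ is the even part of (5) with $j=i$. Since the even part of $f_i$ is $c_ih_i$, this derivative is at most $4h_ic_i^2$. Therefore
$$h_i+h_i'\le4H_i,\qquad H_i=h_i\big(1+c_i^2/v^2\big).$$
The functions $H_i$ are slow, $H_i\le2$, and $\sum_iH_i\le n+1$. A second application of Lemma 3.2 gives
$$\mathrm E\Big(\sum_i\mathrm E_iH_i\Big)^2\le2(n+1)^2+C\sum_i\mathrm EH_i^2\le C(n+1)^2 .$$
The third sum in (9) thus has second moment at most $C$.

This proves the bound. The coverage statement follows from Markov's inequality. ∎

### 3.4. The logarithm is necessary

On some designs, a PLS score puts much of its weight on the observations closest to zero. The signs of their means cannot be recovered.

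*Proof of Theorem 2.4.* Let $\lambda_1,\dots,\lambda_n$ be the Chebyshev extreme points of $[1,2]$, with $\lambda_1=2$ if $n=1$. Let $\lambda_{n+j}=\delta/j$ for a small $\delta>0$. For these Chebyshev points, the numbers $\prod_{l\le n,\,l\ne i}|\lambda_i-\lambda_l|$ differ by a factor of at most two [4].

Let $W_0$ consist of the first $n$ rows of $W$. For fixed $y$, as $\delta\to0$, the vector $f/\|f\|$ tends to a unit vector proportional to
$$(\pi_1/y_1,\dots,\pi_n/y_n,0,\dots,0),\qquad \pi=W_0^{-T}e_j .$$
Here $j=n$ for the component target. For the coefficient target $j=1$, because $w_m/\lambda_m\to e_1$. By Lagrange's formula, $\pi_i$ is proportional to
$$\lambda_i^{-1}\prod_{l\le n,\,l\ne i}(\lambda_i-\lambda_l)^{-1}\qquad\text{or}\qquad\lambda_i^{-2}\prod_{l\le n,\,l\ne i}(\lambda_i-\lambda_l)^{-1},$$
respectively. In both cases the $|\pi_i|$ differ by a factor of at most eight, and $v^2\le2\|f\|^2$.

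Draw $\mu_1,\dots,\mu_n$ independently and uniformly from $\{-\rho,\rho\}$, where $\rho=c_0\sqrt{\log(n+1)}$, and set the other means to zero. For $i\le n$ the marginal density of $y_i$ is at least $e^{-\rho^2/2}\phi$. With $\tau=1/(4\rho\sqrt n)$,
$$\mathrm P\Big(\min_{i\le n}|y_i|>\tau\Big)\le\Big(1-e^{-\rho^2/2}\,\mathrm P(|\varepsilon_1|\le\tau)\Big)^n .$$
The right side tends to zero as $n\to\infty$, uniformly in $c_0\le1/2$. For each $n$ it also tends to zero as $c_0\to0$. Fix $c_0$ so that it is at most $0.1$ for every $n$.

Let $S=\{i\le n:|y_i|\le1/(4\rho)\}$. When $\min_{i\le n}|y_i|\le\tau$,
$$\sum_{i\le n,\ i\notin S}y_i^{-2}\le16\rho^2n\le\sum_{i\in S}y_i^{-2},$$
so the limit of $\sum_{i\in S}f_i^2/v^2$ is at least $1/130$. The law of $y$ does not depend on $\delta$. By Fatou's lemma, $\delta$ can be fixed so that, for each of the two targets, the event
$$\mathcal E=\Big\{\sum_{i\in S}f_i^2\ge v^2/200\Big\}$$
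has probability at least $0.85$.

Condition on $y\in\mathcal E$ and on the means outside $S$. The means in $S$ are independent, and each is positive with probability $(1+e^{-2\rho y_i})^{-1}\in[0.37,0.63]$. For a conditionally independent copy $\theta'$ of $\theta$,
$$\theta-\theta'=2\rho\sum_{i\in S}f_i\xi_i,$$
where the $\xi_i\in\{-1,0,1\}$ are independent and symmetric, with $\mathrm E\xi_i^2\ge1/3$. Thus, conditionally,
$$\mathrm E(\theta-\theta')^2\ge\rho^2v^2/150,\qquad \mathrm E(\theta-\theta')^4\le3\big(\mathrm E(\theta-\theta')^2\big)^2 .$$
The first inequality shows that the Bayes risk is at least $0.85\rho^2/300$. This proves a).

The Paley–Zygmund inequality gives $|\theta-\theta'|>\rho v/55$ with conditional probability at least $0.3$. Call an interval *short* if its length is at most $\rho v/55$. A short interval has conditional coverage at most $\sqrt{0.7}<0.84$. Overall coverage $0.95$ therefore forces
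$$\mathrm P(\mathcal E\text{ holds and the interval is short})\le0.05/0.16 .$$
So the interval is not short with probability at least $0.85-0.05/0.16>1/2$. The same holds for some $\mu$ in the support of the prior, which proves b). ∎

### 3.5. An injective mapping

Theorem 2.5 rests on moving the observation along its own score. In this subsection $W$ has $k$ columns, $t=t_k$ and $p=p_k$.

**Lemma 3.4.** *For every real $s$, the mapping $y\mapsto y-st(y)$ is injective on $\mathcal A=\{y:|s|\,\|p(y)\|_\infty\le1/2\}$.*

*Proof.* Write $p=W\xi$, where $\xi=G^{-1}e_k/L$ and $L=(G^{-1})_{kk}^{1/2}$. Then $\xi_k=L>0$ and $W^TY^2p=e_k/L$.

Suppose that $y,y'\in\mathcal A$ have the same image $z$, and let primes refer to $y'$. Then
$$z_i=y_i(1-sp_i)=y_i'(1-sp_i')\ne0 .$$
The function $\chi(x)=x/(1-sx)^2$ is strictly increasing on $|sx|\le1/2$, and $y_i^2p_i=z_i^2\chi(p_i)$. Hence
$$\sum_iz_i^2\big(\chi(p_i)-\chi(p_i')\big)(p_i-p_i')=(\xi-\xi')^T\Big(\frac{e_k}L-\frac{e_k}{L'}\Big)=-\frac{(L-L')^2}{LL'}\le0 .$$
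Every term on the left is nonnegative. So $p=p'$, and then $y=y'$. ∎

*Proof of Theorem 2.5.* Apply (4) with $a=e_k$ and $c=0$, and normalise $f$. The Jacobian of $t$ is
$$J=(I-P_k-P_{k-1})\operatorname{diag}(p).$$
The first factor has eigenvalues in $\{-1,0,1\}$. Thus $\operatorname{tr}J=d_k$, the Frobenius norm of $J$ is at most $\|p\|$, and the operator norm of $sJ$ is at most $1/2$ on $\mathcal A$. The series for the logarithm gives, on $\mathcal A$,
$$\det(I-sJ)\ge\exp\big(-sd_k-s^2\|p\|^2\big).$$
By Lemma 3.4 and a change of variables,
$$\mathrm E\Big[\mathbf 1_{\mathcal A}\,e^{s\,t^T\varepsilon-s^2/2}\det(I-sJ)\Big]$$
is the probability of the image of $\mathcal A$, and so is at most one. Therefore
$$\mathrm E\Big[\mathbf 1_{\mathcal A}\exp\big(s(t^T\varepsilon-d_k)-s^2/2-s^2\|p\|^2\big)\Big]\le1 .$$
Since $t^T\varepsilon-d_k=\check\gamma_k-\gamma_k$, Markov's inequality for $s$ and $-s$ completes the proof. ∎

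## 4. Discussion and examples

### 4.1. The need for correction and smoothing

**Example 4.1.** Let $\mu=0$, so that $\gamma_1=0$. Then
$$\hat\gamma_1^2=\frac{\big(\sum_i\lambda_iy_i^2\big)^2}{\sum_i\lambda_i^2y_i^2}\ge\frac{\lambda_m}{\lambda_1}\|y\|^2 .$$
The uncorrected estimate has mean squared error at least $\sigma^2m\lambda_m/\lambda_1$. If the condition number stays bounded, the coverage of the classical interval tends to zero as $m$ grows. The estimate of Theorem 2.3 has mean squared error at most $C\sigma^2$ for every $m$.

**Example 4.2.** Let $m=2$. Then
$$d_1=\frac{\lambda_1+\lambda_2-t_1^T\Lambda t_1}{\|\Lambda y\|}\ge\frac{\lambda_2}{\lambda_1\|y\|},$$
which has infinite second moment in the plane. So $\check\gamma_1$ has infinite mean squared error for every $\mu$. The unsmoothed divergence cannot replace the correction of Definition 2.2 in Theorem 2.3.

### 4.2. When the explicit intervals are short

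Define
$$\eta=\sigma^2\max_iw_i^T(\mathrm EG)^{-1}w_i,\qquad \mathrm EG=W^T\operatorname{diag}(\mu_i^2+\sigma^2)W .$$

**Proposition 4.3.** *If $8\eta s_n^2\le1$, then with probability at least $1-16n\eta$ the radii of Corollary 2.6 satisfy $r_k\le3\sigma s_k$ for all $k\le n$.*

*Proof.* Take $\sigma=1$, and let $\ell_i=w_i^T(\mathrm EG)^{-1}w_i$. Then $\sum_i(1+\mu_i^2)\ell_i=n$, and
$$\mathrm E\big\|(\mathrm EG)^{-1/2}G(\mathrm EG)^{-1/2}-I\big\|_F^2=\sum_i(4\mu_i^2+2)\ell_i^2\le4n\eta .$$
So $G\succeq\mathrm EG/2$ with probability at least $1-16n\eta$. For $k\le n$, write $p_k=W\xi$ with $\xi^TG\xi=1$. On that event $\xi^T(\mathrm EG)\xi\le2$, which gives $\|p_k\|^2\le2$ and $\|p_k\|_\infty^2\le2\eta$. ∎

The condition covers two different regimes. If $\mu$ has at least $n$ nonzero elements, then $\eta\to0$ as $\sigma\to0$. Also, for every $\mu$, $\eta$ is at most the largest leverage of the matrix $W$. For fixed $n$ and eigenvalues equally spaced in $[1,2]$, that leverage is of order $1/m$. The intervals are then short even in the setting of Example 4.1.

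### 4.3. On the degrees of freedom

In covariance form, the DoF studied in [7, 10] equal
$$\sigma^{-2}\,\mathrm E[\varepsilon^TPy]=\sigma^{-2}\sum_{k\le n}\mathrm E\big[\hat\gamma_k(\hat\gamma_k-\gamma_k)\big].$$
They weight the error of each component by its estimated effect, and these products can have either sign. Inference needs the errors $\hat\gamma_k-\gamma_k$ separately. By Theorem 2.3, each can be estimated with root mean squared error of order at most $\sigma\sqrt{\log(k+1)}$. This includes the configurations in which Foschi found negative DoF.

## 5. Conclusions

In a fixed Gaussian design with distinct eigenvalues and known variance, valid inference is possible for the directions that PLS selects from the full data. At a fixed number $n$ of directions, the worst-case mean squared error for a component effect is of exact order $\sigma^2\log(n+1)$, whatever the dimension. The same holds for coefficients and predictions on the scale $v$.

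The results concern the projected target $\beta_n$ and do not bound its distance from $\beta$. The intervals that are always finite depend on the level through $\alpha^{-1/2}$, while those with Gaussian tails require an observable condition. A single construction with both properties, and an extension to unknown $\sigma$, remain open.
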